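# Convex Programs and Their Converses for Value-Based Methods: Arbitrary Switching Loses Only a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to analyze value iteration (VI) and its variants is to treat the greedy policy as an arbitrary switching signal and then solve a linear program (LP) for a Lyapunov function. This ignores the fact that the same Bellman operator is applied at every step. In this paper, we determine how much is lost. Consider any method that forms a fixed linear combination of its last $m$ Bellman backups. We show that the rate certified by the LP is attained on a finite Markov decision process (MDP) once the discount factor is multiplied by $O(\log m)$. The MDP has $O(m\log m)$ states and $O(m)$ actions. The logarithm cannot be removed at any fixed discount factor, and both sizes are optimal up to logarithmic factors. In contrast, the semidefinite program (SDP) that governs policy evaluation can be wrong for control by a factor of order $\sqrt m$. Our proof builds the MDP from a hierarchy of Gibbs distributions.

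## I. Introduction

Control theory has become a standard source of convergence proofs for iterative algorithms, first in optimization [1] and later in reinforcement learning [2], [3]. Guo and Hu [4] analyzed the basic value-based methods through convex programs. They modeled value computation (VC) as a positive linear system, for which both LP and SDP certificates exist. They modeled VI as a switched positive system, and certified it by an LP that holds for all switching sequences. The switching model has since been studied through the joint spectral radius, for Q-learning [5] and for heavy-ball Q-value iteration [6].

For plain VI, the LP returns the exact worst-case rate. The situation is less clear for methods with memory, such as momentum and PID variants [7]–[9]. The switching model lets an adversary choose a new transition matrix at every step, while an MDP must answer every query with one fixed, monotone, convex map. An infeasible LP could therefore indicate either a bad method or a bad model. The usual evidence of a bad method is an unstable eigenvalue for a fixed policy. For memory $m$, this evidence can miss the LP threshold by a factor of order $\sqrt m$, and we know of no better general converse.

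In this paper, we prove that the loss of the switching model is $\Theta(\log m)$ in the worst case. The converse (Theorem 1) holds for every method with fixed coefficients and for every rate. It produces slow convergence, cycles, or exponential divergence on an MDP of nearly linear size. Theorem 2 shows that the logarithm is necessary. Theorem 3 determines the corresponding gap for the SDP. Thus, for methods with long memory, worst-case control is much closer to adversarial switching than to policy evaluation.

The closest results in robust control are the converses to the $\ell_1$ small gain theorem [10], [11]. Their destabilizing perturbations are time-varying or have memory, so they cannot be Bellman operators. Our result is a converse of sharp order for memoryless, time-invariant perturbations. Bravo and Cominetti [12] constructed worst-case nonexpansive maps for averaging iterations, whose coefficients are nonnegative. The gap studied here arises only with signed coefficients.

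Several of our tools have precedents. Cyclically symmetric counterexamples were used for the heavy-ball method in [13]. Our sum of entropy decrements over scales is modeled on the telescoping of volume ratios in metric embeddings [14]. The examples use a classical wavelet estimate in Hölder norms [15] and the Rudin–Shapiro polynomials [16].

## II. Preliminaries and Problem Formulation

### A. Notation

We identify $L$-periodic signals with vectors in $\mathbb R^L$ indexed by $\mathbb Z_L$. Convolution is $(x*y)_t=\sum_i x_iy_{t-i}$, and it satisfies $\|x*y\|_1\le\|x\|_1\|y\|_1$. The mean of $x$ is $\bar x$, and $x^\circ=x-\bar x$. Inequalities between signals are entrywise.

The set of probability vectors on $\mathbb Z_L$ is $\Delta$. It contains the point masses $\delta_a$ and the uniform vector $u$, and we write $\delta=\delta_0$. The entropy of $\lambda\in\Delta$ is $\operatorname{Ent}(\lambda)=-\sum_i\lambda_i\ln\lambda_i\in[0,\ln L]$. If the entries of $x$ sum to zero, then

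$$\max_{f\in[0,1]^L}(x*f)_0=\tfrac12\|x\|_1. \tag{1}$$

### B. Markov Decision Processes

Consider an MDP with $n$ states, $l$ actions, transition kernel $P$, reward $R$, and discount factor $\gamma\in(0,1)$. Its Bellman operator is

$$T(J)(s)=\max_a\Big(R(s,a)+\gamma\sum_{s'}P((s,a),s')J(s')\Big).$$

This map is a $\gamma$-contraction in $\|\cdot\|_\infty$, and its fixed point is the optimal value function $J^*$ [17]. Policy evaluation is the case $l=1$. If $R=0$, then $J^*=0$ and $T(cJ)=cT(J)$ for $c>0$.

### C. Value-Based Methods with Memory

We study methods of the form

$$J_k=\sum_{t\ge1}h_t\,T(J_{k-t}),\qquad \sum_{t\ge1}h_t=1, \tag{2}$$

with real, absolutely summable coefficients. The method has *memory $m$* if $h_t=0$ for $t>m$. It is then started from arbitrary $J_{1-m},\dots,J_0$. We say that it *converges* on an MDP if $J_k\to J^*$ from every start. Its worst-case rate is

$$\rho_{\rm MDP}(\gamma)=\sup\ \limsup_{k\to\infty}\|J_k-J^*\|_\infty^{1/k},$$

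where the supremum is over all finite MDPs with discount factor $\gamma$ and all starts.

Recursive schemes, such as heavy-ball, Nesterov, and PID value iteration, pass the backups at each state through a linear filter $(A,B,C)$. When $A$ is Schur stable, they have the form (2) with $h_t=CA^{t-1}B$. Let $\rho$ exceed the spectral radius of $A$. A solution of (2) on $k\in\mathbb Z$ with $T(J_k)=O(\rho^k)$ is then an actual run of the scheme, started from the filter states $\sum_{t\ge1}A^{t-1}B\,T(J_{-t})(s)$.

### D. Two Convex Programs

Let the memory be $m$, and set $\zeta_k=J_k-J^*$. By [4, Lemma 1], the vector $T(J_k)-J^*$ lies between $\gamma P^*\zeta_k$ and $\gamma P'\zeta_k$, where $P^*$ and $P'$ belong to an optimal and a greedy policy. Mixing their rows gives a stochastic matrix $P_k$ with $T(J_k)-J^*=\gamma P_k\zeta_k$. Hence

$$\zeta_k=\gamma\sum_{t=1}^m h_tP_{k-t}\zeta_{k-t}. \tag{3}$$

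The *switching model* is (3) with arbitrary stochastic matrices $P_k$ of arbitrary common size.

Let $\Gamma$ be the companion matrix with first row $(\gamma|h_1|,\dots,\gamma|h_m|)$ and ones on the subdiagonal. The positive-system LP of [4] asks for $\xi>0$ with $\Gamma\xi\le\rho\xi$. Its last $m-1$ rows force $\xi_t\ge\rho^{1-t}\xi_1$, so it is feasible exactly when

$$\gamma\sum_t|h_t|\rho^{-t}\le1. \tag{4}$$

Let $\rho_{\rm LP}(\gamma)$ be the unique $\rho>0$ giving equality in (4). The LP certifies convergence exactly when $\gamma\|h\|_1<1$.

Next, let $H(z)=\sum_th_tz^{-t}$ and $\|H\|_\infty=\max_{|z|=1}|H(z)|$. The quadratic Lyapunov approach to VC leads to the condition

$$\gamma\|H\|_\infty<1, \tag{5}$$

which is an SDP by the bounded real lemma [18]. Parseval's identity gives $\|H\|_\infty\le\|h\|_1\le\sqrt m\,\|H\|_\infty$.

### E. Main Objective: Tightness of the LP and the SDP

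We measure the gap of a test by the factor in $\gamma$ that separates its verdict from the truth. Our objective is to find the largest gap over all methods. Table I lists the answers.

**Table I: Tightness of convex programs for methods with memory $m$**

| Problem class | Convex program | Worst-case gap | Result |
|---|---|---|---|
| Switching model | LP (4) | none | Proposition 1 |
| All finite MDPs | LP (4) | pessimistic by $\Theta(\log m)$ | Theorems 1 and 2 |
| MDPs with $n$ states and $l$ actions | SDP (5) | optimistic by $\Theta(\sqrt{\min\{m,n,l\}})$ | Theorem 3 |

## III. Tightness Analysis of the Convex Programs

### A. LPs for the Switching Model

We start with a version of the $\ell_1$ small gain theorem [10].

**Proposition 1.** *For a method with memory $m$, the worst-case rate of the switching model is $\rho_{\rm LP}(\gamma)$. In particular, $\rho_{\rm MDP}(\gamma)\le\rho_{\rm LP}(\gamma)$.*

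*Proof.* Let $\rho=\rho_{\rm LP}(\gamma)$ and $V_k=\max_{0\le t<m}\rho^t\|\zeta_{k-t}\|_\infty$. By (3) and (4), we have $V_{k+1}\le\rho V_k$.

Conversely, let $f$ be $m$-periodic with $f_{-t}=\operatorname{sign}(h_t)$ for $1\le t\le m$. Put $z_k=\gamma\sum_th_t\rho^{-t}f_{k-t}$, so that $z_0=1$. Use states $(i,\pm)$ with $i\in\mathbb Z_m$, and set $\zeta_k(i,\pm)=\pm\rho^kz_{k-i}$. Both $\rho^k$ and $-\rho^k$ are entries of $\zeta_k$. Hence some stochastic $P_k$ satisfies $(P_k\zeta_k)(i,\pm)=\pm\rho^kf_{k-i}$, and (3) holds. ∎

### B. From an Infeasible LP to a Finite MDP

The adversary above may give very different answers to two nearly equal queries. A Bellman operator cannot do this. It can only produce smoothed sign patterns, and the smoothing depends on the trajectory that these patterns generate. We resolve this circularity with a fixed point argument.

Suppose that states $i\in\mathbb Z_L$ carry the values $x_{t-i}$ at time $t$. An action with transition vector $p\in\Delta$ then has expected next value $(p*x)_t$. We say that $y$ is **supported by** $x$ if, for every $a\in\mathbb Z_L$, there is $p_a\in\Delta$ such that

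$$y-p_a*x\quad\text{attains its minimum at } t=a. \tag{6}$$

In this case $y=\max_a(p_a*x+d_a)$ for suitable constants $d_a$, which is the form of a Bellman backup. Property (6) is unaffected by adding constants to $x$ or $y$, or by multiplying both by the same positive number.

The first lemma shows that a backup can produce any pattern that has been smoothed twice by a Gibbs distribution.

**Lemma 1.** *Let $x\in\mathbb R^L$ and $\beta>0$, and define $\lambda\in\Delta$ by $\lambda_i\propto\exp(\beta x_{-i})$. For every $f\in[0,1]^L$, the signal $\lambda*\lambda*f/(2\beta)$ is supported by $x$.*

*Proof.* By scaling, assume $\beta=1$. By shifting $f$ and $p_a$, it suffices to verify (6) for $a=0$. Set

$$y=\lambda*\lambda*f,\qquad \mu_i=\lambda_{-i},\qquad w=\lambda*(1-f)\in[0,1]^L.$$

Then $1-y_{-t}=\sum_iw_i\mu_{i+t}$. Since $\mu_{i+t}=\mu_ie^{x_{i+t}-x_i}\ge\mu_i(1+x_{i+t}-x_i)$, we obtain

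$$y_0-y_{-t}\ge\sum_iw_i\mu_i(x_{i+t}-x_i). \tag{7}$$

Let $D_t=\sum_i|\mu_{i+t}-\mu_i|$. The kernel $(\delta-\delta_t)*\lambda*(\delta-\delta_{-t})*\lambda$ has zero sum and $\ell_1$ norm at most $D_t^2$. Its convolution with $f$ equals $2y_0-y_t-y_{-t}$ at time $0$. Therefore (1) and Pinsker's inequality give

$$y_t+y_{-t}-2y_0\ge-\tfrac12D_t^2\ge-\sum_i\mu_i\ln\frac{\mu_i}{\mu_{i+t}}=\sum_i\mu_i(x_{i+t}-x_i). \tag{8}$$

Adding (7) and (8) yields

$$\frac{y_t-y_0}{2}\ge\sum_i\frac{(1+w_i)\mu_i}{2}\,(x_{i+t}-x_i).$$

The weights on the right are nonnegative and sum to at most one. Spread the missing mass uniformly. This does not change the right side, because $\sum_i(x_{i+t}-x_i)=0$. Call the resulting weights $p_{-i}$. The right side is then $(p*x)_t-(p*x)_0$, which proves (6). ∎

At very small amplitudes, no smoothing is needed if the period is prime.

**Lemma 2.** *If $L$ is prime and $\|x^\circ\|_\infty\ge1$, then every $y\in[0,L^{-3}]^L$ is supported by $x$.*

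*Proof.* Let $z=x^\circ$ and $p_a(i)=(1+z_{a-i}/\|z\|_2)/L$. Then $p_a\in\Delta$, and

$$(p_a*z)_t=\frac1{L\|z\|_2}\sum_iz_{a-i}z_{t-i}.$$

The sum equals $\|z\|_2^2$ at $t=a$. For $t\ne a$, primality implies that the shift by $t-a$ has only nontrivial $L$-th roots of unity as eigenvalues on zero-mean signals. The sum is then at most $\cos(2\pi/L)\|z\|_2^2$. Since $\|z\|_2\ge1$, the value of $p_a*z$ at $a$ exceeds all its other values by at least $(1-\cos(2\pi/L))/L\ge8L^{-3}$. This implies (6). ∎

The next lemma is the core of the argument. It finds a family of signals that support one another after filtering.

**Lemma 3.** *Let $L$ be prime and $N=\lceil3\log_2L\rceil$. Suppose that $g\in\mathbb R^L$ satisfies*

$$\|g\|_1-\Big|\sum_ig_i\Big|\ge32\ln L+2. \tag{9}$$

*Then there are $y^0,\dots,y^N\in[0,1]^L$ and $M\ge1$ such that the signals $x^j=(g*y^j)^\circ$ have the following properties.*

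1. *We have $x^j\le M$ for all $j$, and $x^N_0=M$.*
2. *Each $y^j$ is a convex combination $\sum_{r=0}^Nw_{jr}y^{jr}$ in which $y^{jr}$ is supported by $x^r$.*

*Proof.* **Step 1: A fixed point.** Given $(\lambda^0,\dots,\lambda^{N-1})\in\Delta^N$, set $\nu^j=\lambda^j*\lambda^j$ for $j<N$, and $\nu^N=\delta$. Define

$$Y=\operatorname{conv}\bigcup_{j=0}^N\big\{2^{-j}\nu^j*f:\ f\in[0,1]^L\big\}.$$

This is a compact, convex, shift-invariant subset of $[0,1]^L$. For $\lambda\in\Delta$, put

$$\sigma(\lambda)=\max_{y\in Y}\big((\delta-\lambda)*g*y\big)_0=\max_{0\le j\le N}2^{-j-1}\big\|(\delta-\lambda)*g*\nu^j\big\|_1, \tag{10}$$

where the second equality follows from (1). The function $\sigma$ is convex and nonnegative, and $\sigma(\delta)=0$. It is jointly continuous in $\lambda$ and the given tuple.

Let $\beta_j=2^{j-1}$. By strict concavity, $\operatorname{Ent}-\beta_j\sigma$ has a unique maximizer on $\Delta$, which therefore depends continuously on the tuple. The maximizers for $j=0,\dots,N-1$ define a continuous map from $\Delta^N$ to itself. By Brouwer's theorem, we can fix a tuple with

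$$\lambda^j=\arg\max_{\lambda\in\Delta}\big(\operatorname{Ent}(\lambda)-\beta_j\sigma(\lambda)\big),\qquad 0\le j<N. \tag{11}$$

From now on, $Y$ and $\sigma$ refer to this tuple.

**Step 2: The fixed point has large amplitude.** Define $\Psi(\beta)=\max_{\lambda\in\Delta}(\operatorname{Ent}(\lambda)-\beta\sigma(\lambda))$, which lies in $[0,\ln L]$. Testing the maximum at $\beta_j/2$ with $\lambda^j$ gives

$$\Psi(\beta_j/2)\ge\Psi(\beta_j)+\tfrac12\beta_j\sigma(\lambda^j).$$

These inequalities telescope, so

$$\sum_{j<N}\beta_j\sigma(\lambda^j)\le2\ln L. \tag{12}$$

Let $\Pi^j=\nu^j*\cdots*\nu^N$, so that $\Pi^N=\delta$. We have $\Pi^{j+1}-\Pi^j=(\delta+\lambda^j)*(\delta-\lambda^j)*\Pi^{j+1}$. Hence (10) gives

$$\|g*(\Pi^{j+1}-\Pi^j)\|_1\le2\|(\delta-\lambda^j)*g*\nu^{j+1}\|_1\le2^{j+3}\sigma(\lambda^j)=16\beta_j\sigma(\lambda^j).$$

Summing over $j$ and using (12), we find

$$\|g*\nu^0\|_1\ge\|g*\Pi^0\|_1\ge\|g\|_1-32\ln L.$$

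Set $M=\sigma(u)$. Since $\|u*g*\nu^0\|_1=|\sum_ig_i|$, the term $j=0$ in (10), together with (9), gives $M\ge1$.

**Step 3: Choice of the signals.** Let $y^N\in Y$ attain the first maximum in (10) for $\lambda=u$. Then $x^N_0=M$. By shift invariance, $(g*y)^\circ\le M$ for every $y\in Y$. Thus Property 1 holds for any choice of the other signals in $Y$.

For $j<N$, consider the function

$$(\lambda,y)\mapsto\operatorname{Ent}(\lambda)-\beta_j\big((\delta-\lambda)*g*y\big)_0$$

on $\Delta\times Y$. It is continuous, concave in $\lambda$, and affine in $y$, so the minimax theorem provides a saddle point. By (11), its first component is $\lambda^j$. Let $y^j$ be its second component. Then $\lambda^j$ maximizes $\operatorname{Ent}(\lambda)+\beta_j\sum_i\lambda_ix^j_{-i}$, and therefore

$$\lambda^j_i\propto\exp(\beta_jx^j_{-i}).$$

For $r<N$, Lemma 1 now shows that every signal $2^{-r}\nu^r*f$ with $f\in[0,1]^L$ is supported by $x^r$. Lemma 2 gives the same conclusion for $r=N$, since $2^{-N}\le L^{-3}$ and $M\ge1$. The $N+1$ sets that generate $Y$ are convex. Hence each $y^j\in Y$ is a convex combination of one element from each set. This proves Property 2. ∎

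We can now prove the main result. It also applies to methods with infinite memory.

**Theorem 1.** *Consider the method (2). Let $\gamma\in(0,1)$, let $\rho>0$ satisfy $\sum_t|h_t|\rho^{-t}<\infty$, and let $L$ be prime. Define $\hat h\in\mathbb R^L$ by*

$$\hat h_i=\gamma\sum_{t\equiv i\ ({\rm mod}\ L)}h_t\rho^{-t}.$$

*Suppose that $\|\hat h\|_1\ge96\ln L+7$. Then there is an MDP with discount factor $\gamma$, zero rewards, at most $L(3\log_2L+2)$ states, and at most $L$ actions, on which (2) has a nonzero solution satisfying*

$$J_{k+L}=\rho^LJ_k\qquad\text{for all }k\in\mathbb Z.$$

*Proof.* Let $b=\sum_i\hat h_i$. If $|b|\ge1$, take the symmetric two-state chain whose second eigenvalue is $1/b$. Then $J_k=\rho^k(1,-1)^{\mathsf T}$ solves (2).

Assume now that $|b|<1$. The signal $g=\hat h/3$ satisfies (9), so we can apply Lemma 3.

**Step 1: Backups without rewards.** By Property 2, there are vectors $p_{jra}\in\Delta$ such that, with

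$$v^{ja}=\sum_{r=0}^Nw_{jr}\,p_{jra}*x^r,$$

the signal $y^j-v^{ja}$ attains its minimum at $a$. Denote this minimum by $d_{ja}$. Since $y^j\ge0$ and $v^{ja}\le M$, we have $d_{ja}\ge-M$. Since $v^{ja}$ has mean zero, we have $d_{ja}\le\bar y^j\le M$. We may therefore define

$$\theta_{ja}=\frac{d_{ja}+M}{2M}\in[0,1],\qquad q_{ja}=\theta_{ja}\delta_a+(1-\theta_{ja})u\in\Delta.$$

By Property 1, $2q_{ja}*x^N\le d_{ja}+M$, with equality at time $a$. Likewise $v^{ja}+d_{ja}\le y^j$, with equality at time $a$. It follows that

$$\max_{a\in\mathbb Z_L}\big(v^{ja}+2q_{ja}*x^N\big)=y^j+M. \tag{13}$$

**Step 2: The MDP.** The states are the pairs $(j,i)$ with $0\le j\le N$ and $i\in\mathbb Z_L$. The actions are the elements of $\mathbb Z_L$, and all rewards are zero. Action $a$ moves state $(j,i)$ to state $(r,i+i')$ with probability

$$\tfrac13w_{jr}\,p_{jra}(i')+\tfrac23\,\mathbf 1_{\{r=N\}}\,q_{ja}(i').$$

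The probability of moving from level $j$ to level $r$ is $Q_{jr}=\frac13w_{jr}+\frac23\mathbf 1_{\{r=N\}}$. It does not depend on the action. Since $Q$ is stochastic and $|b|<1$, there is $c\in\mathbb R^{N+1}$ with

$$c_j=b\big(\bar y^j+M+(Qc)_j\big),\qquad 0\le j\le N. \tag{14}$$

**Step 3: The trajectory.** Set $J_k(j,i)=\rho^k(3x^j_{k-i}+c_j)$. By (13),

$$T(J_k)(j,i)=\gamma\rho^k\big(y^j_{k-i}+M+(Qc)_j\big).$$

Using $\hat h*y^j=3x^j+b\bar y^j$ and (14), we obtain

$$\sum_th_tT(J_{k-t})(j,i)=\rho^k\Big((\hat h*y^j)_{k-i}+b\big(M+(Qc)_j\big)\Big)=J_k(j,i).$$

So (2) holds. The solution is nonzero because $x^N$ is not constant. ∎

**Corollary 1.** *Let $\kappa_m=96\ln(2m)+7$. Every method with memory $m$ satisfies*

$$\rho_{\rm LP}(\gamma/\kappa_m)\ \le\ \rho_{\rm MDP}(\gamma)\ \le\ \rho_{\rm LP}(\gamma)\qquad\text{for all }\gamma\in(0,1). \tag{15}$$

*The lower bound is realized on an MDP with $O(m\log 2m)$ states and at most $2m$ actions. In particular, the method converges on all MDPs if $\gamma\|h\|_1<1$. It has a cycle on some MDP if $\gamma\|h\|_1\ge\kappa_m$, and it diverges exponentially on some MDP if $\gamma\|h\|_1>\kappa_m$.*

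*Proof.* By Bertrand's postulate, there is a prime $L$ with $m\le L\le2m$. The lags $1,\dots,m$ are distinct modulo $L$, so $\|\hat h\|_1=\gamma\sum_t|h_t|\rho^{-t}$. Apply Theorem 1 with $\rho=\rho_{\rm LP}(\gamma/\kappa_m)$, or with $\rho=1$ for the cycle. The upper bound is Proposition 1. ∎

The upper bound in (15) uses only the contraction property. Hence (15) holds for any class of $\gamma$-contractions of normed spaces that have fixed points, provided the class contains the Bellman operators. Zero-sum stochastic games are one example.

Other choices of $L$ in Theorem 1 cover recursive schemes and long delays. Write $\Sigma=\gamma\sum_t|h_t|\rho^{-t}$.

- *Recursive schemes.* If $m$ consecutive lags carry three quarters of $\Sigma$, then $\|\hat h\|_1\ge\Sigma/2$ for every $L\ge m$. Thus $\Sigma\ge2\kappa_m$ suffices for Theorem 1.
- *Long delays.* Suppose that only $m$ coefficients are nonzero, at lags at most $\tau$, where $\tau\ge3$. Each of these lags is congruent to another one modulo at most $m\log_2\tau$ primes. Averaging over the first $\lceil2m\log_2\tau\rceil$ primes gives one with $\|\hat h\|_1\ge\Sigma/2$. The gap is therefore $O(\log 2m+\log\log\tau)$.

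### C. Lyapunov Functions beyond the Switching Model

We now show that the logarithm in (15) is necessary. The Lyapunov function below includes differences between iterates. A fixed operator contracts these differences, while arbitrary switching need not.

**Theorem 2.** *Let $\gamma\in(0,1)$, and suppose that $K=\lfloor\log_4((1-\gamma)^2m)\rfloor\ge1$. There is a method with memory $m$ and*

$$\gamma\|h\|_1\ge K/8$$

*such that $\rho_{\rm MDP}(\gamma)<1$. The method converges geometrically for every $\gamma$-contraction $T$ of a normed space with a fixed point $J^*$.*

*Proof.* For $0\le j<K$, let $\psi^j$ equal $4^{-j}$ on the lags in $[4^j,2\cdot4^j)$, equal $-4^{-j}$ on the lags in $[2\cdot4^j,3\cdot4^j)$, and vanish elsewhere. The supports are disjoint and lie in $\{1,\dots,m\}$. Define

$$h_t=\frac1m+\frac1{16\gamma}\sum_{j<K}\psi^j_t,\qquad1\le t\le m.$$

Then $\sum_th_t=1$. Pairing the positive and negative entries of each $\psi^j$ gives $\gamma\|h\|_1\ge K/8$.

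Let $y_k=T(J_k)-J^*$, so that $\zeta=h*y$, with convolution now taken over $\mathbb Z$. We have $\|y_k\|\le\gamma\|\zeta_k\|$ and $\|y_k-y_i\|\le\gamma\|\zeta_k-\zeta_i\|$. Set

$$U_k=\|\zeta_k\|,\qquad W_k=\max_{1\le d\le m}\frac{\|\zeta_k-\zeta_{k-d}\|}{\sqrt d}.$$

Fix $k>2m$. Let $U$ and $W$ be the maxima of these quantities over the times $k-2m,\dots,k-1$. With $p=4^j$, we have

$$(\psi^j*y)_i=\frac1p\sum_{t=p}^{2p-1}(y_{i-t}-y_{i-t-p}),$$

$$(\psi^j*y)_i-(\psi^j*y)_{i-1}=\frac1p\,(y_{i-p}-2y_{i-2p}+y_{i-3p}).$$

For $k-m\le i\le k$, these vectors have norms at most $\gamma2^jW$ and $2\gamma2^{-j}W$, respectively. Hence, for $1\le d\le m$,

$$\sum_{j<K}\|(\psi^j*y)_k-(\psi^j*y)_{k-d}\|\le2\gamma W\sum_{j\ge0}\min\{2^j,d2^{-j}\}\le8\gamma W\sqrt d.$$

The moving average $\frac1m\sum_{t=1}^my_{k-t}$ has norm at most $\gamma U$. It differs from its value $d$ steps earlier by at most $2Ud/m\le2U\sqrt{d/m}$. Combining these estimates gives

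$$\begin{bmatrix}U_k\\W_k\end{bmatrix}\le\begin{bmatrix}\gamma&2^K/16\\2/\sqrt m&1/2\end{bmatrix}\begin{bmatrix}U\\W\end{bmatrix}.$$

Since $2^K\le(1-\gamma)\sqrt m$, this nonnegative matrix maps $\xi=(1,8/\sqrt m)^{\mathsf T}$ to a vector bounded by $\theta\xi$, where $\theta=\max\{3/4,(1+\gamma)/2\}<1$. Therefore $V_k=\max\{U_k,\sqrt m\,W_k/8\}$ satisfies

$$V_k\le\theta\max_{1\le t\le2m}V_{k-t}.$$

The method thus converges at rate at most $\theta^{1/(2m)}$. ∎

For this method, $\rho_{\rm LP}(\gamma/\kappa)\ge1>\rho_{\rm MDP}(\gamma)$ whenever $0<\kappa\le K/8$. So at every fixed $\gamma$, however close to one, the factor $\kappa_m$ in (15) cannot be replaced by $o(\log m)$.

### D. SDPs for Policy Evaluation and Control

Up to its boundary case, condition (5) is necessary for convergence on all Markov chains. Indeed, suppose that $\gamma|H(z)|>1$ for some $|z|=1$. For large $n$, the number $1/(\gamma H(z))$ lies in the convex hull of the $n$-th roots of unity. It is then an eigenvalue of a circulant stochastic matrix, with some eigenvector $v$. The real or imaginary part of $z^kv$ is an error trajectory that does not decay.

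The next result shows that (5) is sufficient when $l=1$, and determines how far it is from sufficient for control. Its first part is a small gain argument. It compares the greedy policy with a fixed policy, much as in [19].

**Theorem 3.**

1. *A method with memory $m$ converges on every MDP with $n$ states and $l$ actions if $\gamma\sqrt{\min\{m,n,l\}}\,\|H\|_\infty<1$.*
2. *Let $m$ be an odd power of $2$. There is a method with memory $m$ and $\|H\|_\infty=1$ that, for every $\gamma\in[8/\sqrt m,1)$, has a cycle on a deterministic MDP with $2m$ states and $2m$ actions.*

*Proof.* For the first part, suppose that the minimum is $m$. The claim then follows from $\|h\|_1\le\sqrt m\|H\|_\infty$ and Proposition 1.

In the other two cases, we bound $y_k=T(J_k)-J^*$ in a Euclidean norm. If the minimum is $n$, we use $\|y_k\|_2^2\le\gamma^2n\|\zeta_k\|_2^2$. If it is $l$, let $\bar P$ be the transition matrix of the uniform policy. Jensen's inequality gives

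$$y_k(s)^2\le\gamma^2l\sum_{s'}\bar P(s,s')\zeta_k(s')^2.$$

For $\eta\in(0,1)$, the vector $\omega^{\mathsf T}=\mathbf 1^{\mathsf T}(I-\eta\bar P)^{-1}$ is positive and satisfies $\omega^{\mathsf T}\bar P\le\omega^{\mathsf T}/\eta$. Hence $\|y_k\|_\omega^2\le(\gamma^2l/\eta)\|\zeta_k\|_\omega^2$ in the $\omega$-weighted Euclidean norm. Take $\eta$ close to one. In either norm, Parseval's identity gives a constant $\theta<1$ such that, for all $k'$,

$$\sum_{k=1}^{k'}\|\zeta_k\|^2\le\|H\|_\infty^2\sum_{k=1-m}^{k'}\|y_k\|^2\le\theta\sum_{k=1-m}^{k'}\|\zeta_k\|^2.$$

So the errors are square summable and tend to zero.

For the second part, let $\varepsilon_1,\dots,\varepsilon_m\in\{\pm1\}$ be the Rudin–Shapiro signs [16]. They satisfy $|\sum_t\varepsilon_tz^t|\le\sqrt{2m}$ on the unit circle, and $\sum_t\varepsilon_t=\sqrt{2m}$ when $m$ is an odd power of $2$. Set $h_t=\varepsilon_t/\sqrt{2m}$. Then $H(1)=\|H\|_\infty=1$.

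Define $f$ on $\mathbb Z_{2m}$ by $f_{-t}=\varepsilon_t$ for $1\le t\le m$, and $f=0$ elsewhere. Let $x=h*f$. For $|d|\le m$,

$$\frac{x_d}{\sqrt{2m}}=\sum_th_th_{t-d}=\frac1{2\pi}\int_0^{2\pi}|H(e^{\mathrm i\varphi})|^2\cos(d\varphi)\,\mathrm d\varphi.$$

This equals $1/2$ at $d=0$. For $d\ne0$, we may replace $|H|^2$ by $|H|^2-\frac12\in[-\frac12,\frac12]$, so the value is at most $1/\pi$. Hence

$$x_0-x_d\ge\sqrt{2m}\Big(\frac12-\frac1\pi\Big)\ge\frac{\sqrt m}4\ge\frac2\gamma\qquad(d\ne0).$$

Take $\mathbb Z_{2m}$ as both the state space and the action space. Action $a$ moves to state $a$ and earns $R(s,a)=f_{a-s}-\gamma x_0$. For $J_k(s)=x_{k-s}$, we get

$$T(J_k)(s)=\max_a\big(f_{a-s}+\gamma(x_{k-a}-x_0)\big)=f_{k-s},$$

because every $a\ne k$ gives a value of at most $-1$. Since $h*f=x$, this nonconstant periodic sequence solves (2). ∎

Theorem 3 also shows that the MDP in Corollary 1 has nearly optimal size. The Rudin–Shapiro method has $\|h\|_1=\sqrt{m/2}$. For large $m$, Corollary 1 therefore gives a cycle at $\gamma=\kappa_m\sqrt{2/m}$. By the first part of Theorem 3, any MDP with such a cycle has at least $m/(2\kappa_m^2)$ states and at least as many actions.

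## IV. Conclusion and Future Work

We have shown that the switching model of value-based methods, and the LP that solves it, are accurate up to a factor of $\Theta(\log m)$ in the discount factor. The SDP for policy evaluation has a gap of order $\sqrt m$ when it is used for control.

These results settle the order of growth in the memory. Our constants are not optimized, and Corollary 1 improves on the eigenvalue argument only when $m$ is large. Its trajectories also start from a specially chosen history. It remains open to find the best constant in front of $\ln m$, and to find a test with a logarithmic gap for each given number of actions.

## References

[1] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, no. 1, pp. 57–95, 2016.

[2] B. Hu and U. Syed, "Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory," in *Advances in Neural Information Processing Systems*, 2019.

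[3] D. Lee and N. He, "A unified switching system perspective and convergence analysis of Q-learning algorithms," in *Advances in Neural Information Processing Systems*, 2020.

[4] X. Guo and B. Hu, "Convex programs and Lyapunov functions for reinforcement learning: A unified perspective on the analysis of value-based methods," arXiv preprint, 2022.

[5] D. Lee, "Switching theory for Q-learning," arXiv:2604.19569, 2026.

[6] D. Lee, "Spectral analysis of heavy-ball Q-value iteration," arXiv:2607.22627, 2026.

[7] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Operations Research*, vol. 71, no. 2, pp. 517–535, 2023.

[8] A. Farahmand and M. Ghavamzadeh, "PID accelerated value iteration algorithm," in *International Conference on Machine Learning*, 2021, pp. 3143–3153.

[9] M. Akian, S. Gaubert, Z. Qu, and O. Saadi, "Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes," arXiv:2009.10427, 2020.

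[10] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Systems & Control Letters*, vol. 11, pp. 271–275, 1988.

[11] M. A. Dahleh and I. J. Diaz-Bobillo, *Control of Uncertain Systems: A Linear Programming Approach*. Prentice Hall, 1995.

[12] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," arXiv:1606.05300, 2016.

[13] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[14] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, vol. 69, no. 3, pp. 485–497, 2004.

[15] Y. Meyer, *Wavelets and Operators*. Cambridge University Press, 1992.

[16] W. Rudin, "Some theorems on Fourier coefficients," *Proceedings of the American Mathematical Society*, vol. 10, pp. 855–859, 1959.

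[17] M. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[18] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[19] F. S. Melo, S. P. Meyn, and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," in *International Conference on Machine Learning*, 2008.
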